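# Sharp convergence rates for robust boosting with truncated loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Majorization-minimization (MM) boosting fits a nonconvex loss by taking $M$ boosting steps on each of $K$ surrogate losses. Wang (2018) bounded the smallest gradient norm by $O((MK)^{-1/2})$ when the base learner has an edge $\gamma$. For the three robust losses covered by that analysis and $n$ observations, we improve the bound to $O(n/(\gamma^2MK))$ plus a term exponentially small in $K$. A lower bound matches the leading term in $n$, $\gamma$, $M$ and $K$. We also remove the edge assumption. For a general class of nonconvex losses with exponential tails, the rate $1/(MK)$ holds once $K$ exceeds a power of $M$, even if the iterates diverge. Finally, a smoothed algorithm for the nonsmooth truncated hinge loss is shown to converge linearly.

**MSC 2020 subject classifications:** Primary 62H30, 90C26; secondary 62G35, 03C64.

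**Keywords and phrases:** Boosting, MM algorithm, difference of convex, Łojasiewicz inequality, convergence rate.

## 1. Introduction

Boosting builds a predictor by repeatedly fitting a simple model to the negative gradient of a loss. Truncating the loss limits the influence of outliers, at the price of convexity. Wang [18] handled this difficulty by boosting a sequence of convex majorizers. The main convergence result, Theorem 5 of [18], gives the rate $(MK)^{-1/2}$ for smooth surrogates under the edge condition of Grubb and Bagnell [6]. That paper asks for the convergence speed of its algorithms and for an analysis of the truncated hinge loss.

Faster rates are known for convex losses. Telgarsky [15] and Mukherjee et al. [12] obtained excess loss $O(1/t)$ after $t$ steps, with data-dependent constants and without weak learnability. Lu and Mazumder [10] treated general smooth convex losses with bounded level sets. For nonconvex losses, Li and Bradic [9] and Nock and Mansour [13] analyzed other boosting algorithms, and Wang [19] proved convergence of the loss values for a reweighted version.

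In general nonconvex optimization, rates for descent and MM methods follow from Łojasiewicz inequalities when the iterates are bounded [1, 3]. Boundedness fails in robust boosting. Under the edge condition the truncated logistic gradient tends to zero, so untruncated margins must tend to infinity. Results at infinity, such as [4, 8], concern generalized critical values and limiting directions. To our knowledge, no rate better than that of [18] has been established for these algorithms.

This paper shows that the correct exponent is $1$ rather than $1/2$. Under the edge condition we give an explicit bound and a matching lower bound. Without it, we obtain the same exponent from a global gradient inequality for losses with exponential tails. For the truncated hinge loss, we prove linear convergence after a small change to the residuals.

Section 2 describes the losses and Section 3 the algorithms. The convergence results are stated in Section 4, and their limits are discussed in Section 5. Appendix A contains the proofs.

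## 2. Robust loss functions

Given labels $y_i\in\{-1,1\}$, identify a predictor with its vector $f\in\mathbb R^n$ of fitted values, and write $u_i=y_if_i$. Gradients and the norm $\|\cdot\|$ refer to the inner product $\langle f,g\rangle=\frac1n\sum_i f_ig_i$. A margin loss has the form
$$L(f)=\frac1n\sum_{i=1}^n\phi(u_i),\qquad \phi=\ell+\ell_s,$$
where $\ell$ is convex and $\ell_s$ is concave. Its difference of convex (DC) surrogate at margins $v_1,\dots,v_n$ is
$$H(f)=\frac1n\sum_{i=1}^n Q(u_i;v_i),\qquad Q(u;v)=\ell(u)+\ell_s(v)+\ell_s'(v)(u-v),\tag{1}$$
where $\ell_s'$ is the right derivative. Table 1 lists the losses covered by the theory in [18].

**Table 1.** *Losses and constants. Here $s>0$ in the second row and $s\le0$ in the others.*

| Loss | $\ell(u)$ | $\phi(u)$ | $b=\sup\phi$ | $R$ | $\kappa$ |
|---|---|---|---|---|---|
| Truncated logistic | $\log(1+e^{-u})$ | $\min\{\ell(u),\ell(s)\}$ | $\ell(s)$ | $1-s$ | $1/2$ |
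| Difference logistic | $\log(1+e^{-u})$ | $\ell(u)-\ell(u+s)$ | $s$ | $s$ | $(s-1+e^{-s})/(2s)$ |
| Truncated exponential | $e^{-u}$ | $\min\{\ell(u),\ell(s)\}$ | $\ell(s)$ | $1$ | $1/2$ |

In the first and third rows, $\ell$ may be *clipped* at a point $\sigma\le s$, that is, replaced to the left of $\sigma$ by its tangent at $\sigma$. This leaves $\phi$ unchanged. Clipping is optional for the logistic loss. We always clip the exponential loss, which is otherwise not strongly smooth. This changes nothing while the margins stay above $\sigma$, and [18] assumes such a range restriction. If $\sigma=s$, then $\ell_s$ has two linear pieces and there are at most $2^n$ surrogates.

Our general result covers a wider class. Call a set or function *definable* if it is first-order definable in $\mathbb R_{\rm an}^{\mathbb R}$, the real field with restricted analytic functions and all real powers [11]. Call $L:\mathbb R^n\to\mathbb R$ *tame* if it is bounded and $z\mapsto L(\log z_1,\dots,\log z_n)$ is definable.

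A margin loss is tame whenever the line splits into finitely many intervals of the following two kinds. On each bounded interval, $\phi$ agrees with a function analytic near its closure. On each of the two tails, $\phi(u)=A(e^{-\lambda|u|})$ for some $\lambda>0$ and some $A$ analytic at $0$.

**Proposition 1.** *For each loss in Table 1:*

*(i) $L$ is tame, and so is $\min(H,c)$ for every surrogate (1) and every $c>0$.*

*(ii) $\ell'$ is Lipschitz, and $0\le\ell''(u)\le Ce^{-|u|}$ almost everywhere for some constant $C$.*

*(iii) For every $v$ there is $t\in[0,R]$ with $Q(v+t;v)\le\phi(v)-\kappa\min\{\phi(v),b-\phi(v)\}$.*

## 3. Boosting nonconvex loss functions

### 3.1. MM boosting algorithm

The $k$-th surrogate satisfies $H_k\ge L$ and $H_k(f^{(k-1)})=L(f^{(k-1)})$. It is assumed differentiable and $\zeta$-strongly smooth:
$$H_k(f+h)\le H_k(f)+\langle\nabla H_k(f),h\rangle+\tfrac\zeta2\|h\|^2.$$
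Algorithm 1 is Algorithm 5 of [18] with the step-size used in Theorem 5 there. For a loss in Table 1 we always use the surrogates (1).

**Algorithm 1** (MM boosting). Given $f^{(0)}$ and $M$, repeat for $k=1,2,\dots$:

1. Construct $H_k$ and set $f_0^{(k)}=f^{(k-1)}$.
2. For $m=0,\dots,M-1$, fit a base learner $g$ to $U=-\nabla H_k(f_m^{(k)})$ and set
$$f_{m+1}^{(k)}=f_m^{(k)}+\frac{\langle U,g\rangle}{\zeta\|g\|^2}\,g.$$
3. Set $f^{(k)}=f_M^{(k)}$.

No move is made if $g=0$. For least squares learners the step-size is the constant $1/\zeta$. Smaller constant step-sizes are covered by increasing $\zeta$.

### 3.2. Smoothed boosting algorithm for the truncated hinge loss

The truncated hinge loss has $\ell(u)=(1-u)_+$ and $\ell_s(u)=-(s-u)_+$, with $s\le0$. We replace the jump of $\ell'$ by a ramp whose width is halved whenever the fit is small. Smoothing with geometric continuation comes from convex optimization [5, 20].

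**Algorithm 2** (Smoothed truncated hinge boosting). Given $f=f^{(0)}$, $M$ and tolerances $\epsilon_0,\epsilon_1,\ldots\in(0,1]$, set $j=0$. At the start of each outer loop set $v_i=y_if_i$, and then repeat $M$ times:

1. With $\mu=2^{-j}$, fit a base learner $g$ to
$$U_i=y_i\Big[\min\big\{1,\big(1+(1-y_if_i)/\mu\big)_+\big\}-I(v_i<s)\Big].$$
2. Set $a=\langle U,g\rangle/\|g\|$ and $f\leftarrow f+\mu a\,g/\|g\|$. If $g=0$, set $a=0$ and keep $f$.
3. If $a\le\epsilon_j$, set $j\leftarrow j+1$.

## 4. Convergence analysis

### 4.1. Base learners

The following condition is assumed throughout.

**Condition 1.** *There are $\gamma\in(0,1]$ and a subspace $V\subset\mathbb R^n$, with orthogonal projection $P$, such that every fit satisfies $g\in V$ and $\langle U,g\rangle\ge\gamma\|PU\|\|g\|$, with $g\ne0$ unless $PU=0$.*

The edge condition of [18] is the case $V=\mathbb R^n$. It is restrictive, since it requires the learner to capture part of every residual. With a general $V$ the condition is automatic for the usual learners. The argument is the one behind the minimal cosine angle of [10].

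**Proposition 2.** *Let $S_1,\dots,S_J$ be nonzero symmetric matrices with eigenvalues in $[0,1]$. Suppose the learner returns the vector $S_jU$ closest to $U$. Then Condition 1 holds with $V=\sum_j\operatorname{range}(S_j)$.*

This covers componentwise least squares, componentwise smoothing splines, stumps and best-fitting trees of a given size. Write
$$\mathcal F=f^{(0)}+V,\qquad p_{k,m}=P\nabla H_k(f_m^{(k)}),\qquad \delta_k=L(f^{(k-1)})-L(f^{(k)}).$$
A step $d$ of Algorithm 1 satisfies $\langle U,d\rangle=\zeta\|d\|^2$. Smoothness, Condition 1 and majorization therefore give
$$H_k(f_m^{(k)})-H_k(f_{m+1}^{(k)})\ge\frac\zeta2\|d\|^2\ge\frac{\gamma^2}{2\zeta}\|p_{k,m}\|^2,\qquad \delta_k\ge H_k(f_0^{(k)})-H_k(f_M^{(k)}).\tag{2}$$
Summing (2) yields the bound to be improved, which for $V=\mathbb R^n$ is that of Theorem 5 in [18]:
$$G_{M,K}:=\min_{1\le k\le K,\;0\le m<M}\|p_{k,m}\|\le\left(\frac{2\zeta\,\{L(f^{(0)})-\inf L\}}{\gamma^2MK}\right)^{1/2}.\tag{3}$$

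### 4.2. A global gradient inequality

Fix $\lambda>0$ and set $\|h\|_f^2=\frac1n\sum_ie^{-\lambda|f_i|}h_i^2$. Let $\mathcal G(L)$ be the set of pairs $(f,p)\in\mathcal F\times V$ such that
$$L(f+h)\le L(f)+\langle p,h\rangle+\tfrac\zeta2\|h\|^2\quad\text{for all }h\in V\text{ with }\|h\|_\infty\le1.\tag{4}$$
Majorization implies $(f^{(k-1)},p_{k,0})\in\mathcal G(L)$.

**Lemma 1.** *Let $L$ be tame. There are a finite nonempty set $\mathcal C\subset\mathbb R$ and constants $c>0$ and $\beta\in(0,1)$ with the following property. For each $(f,p)\in\mathcal G(L)$, with $\rho=\operatorname{dist}(L(f),\mathcal C)$, some $h\in V$ satisfies*
$$\|h\|_\infty\le1,\qquad\|h\|_f^2\le\rho^\beta,\qquad\langle p,h\rangle\le-c\rho.$$
*In particular, $\|p\|\ge c\rho$.*

The proof adapts the curve argument for the local Bochnak–Łojasiewicz inequality [2] to exponential coordinates. The set $\mathcal C$ plays the role of the generalized critical values of [8]. The bound on $\|h\|_f$ says that the descent direction mainly moves large margins, where the surrogates are nearly flat. This is why all $M$ inner steps make progress.

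### 4.3. Convergence of MM boosting without an edge

**Condition 2.** *Each $H_k$ is convex. There are $\Lambda,\lambda>0$ such that, for every $k$, for $f=f^{(k-1)}$ and for $\|h\|_\infty\le1$,*
$$H_k(f+h)\le H_k(f)+\langle\nabla H_k(f),h\rangle+\tfrac\Lambda2\|h\|_f^2.$$

By Proposition 1(ii) and Taylor's formula, the losses in Table 1 satisfy Condition 2 with $\lambda=1$. Two further lemmas are needed. The first uses a comparison with a reference point, as in [12, 16].

**Lemma 2.** *Suppose $H_k$ is convex and $H_k(f^{(k-1)}+h)\le L(f^{(k-1)})-\Gamma$, where $h\in V$, $\|h\|\le R$ and $\Gamma>0$. Then*
$$\delta_k\ge\frac{\gamma^2}{32}\min\Big\{\Gamma,\frac{M\Gamma^2}{\zeta R^2}\Big\}.$$

**Lemma 3.** *Let $E_1,E_2,\dots$ lie in a bounded interval $I$, let $\mathcal C$ be finite and nonempty, and put $\rho_k=\operatorname{dist}(E_k,\mathcal C)$. Suppose that*
$$E_k-E_{k+1}\ge a\min\{M\rho_k^2,\rho_k^{2-\beta}\}$$
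*with $a>0$, $M\ge1$ and $\beta\in[0,1)$. Put $r=1/(MK)+K^{-1/(1-\beta)}$. Then, with $C$ depending only on $I,\mathcal C,a,\beta$:*

*(i) $\min_{k\le K}(E_k-E_{k+1})\le Cr/K$. This needs the hypothesis only for $k\le K$.*

*(ii) The limit $E_\infty$ belongs to $\mathcal C$, and $E_{K+1}-E_\infty\le Cr$ for all large $K$.*

**Theorem 1.** *Apply Algorithm 1 to a tame loss $L$. There are constants $C,\alpha>0$ such that the statements below hold with*

*(i) $r=1/K$, for arbitrary $\zeta$-strongly smooth surrogates;*

*(ii) $r=1/(MK)+K^{-1-\alpha}$, under Condition 2;*

*(iii) $r=1/(MK)$, if the surrogates belong to a fixed finite family of functions $H$ for which $\min(H,\sup L)$ is tame.*

*For all $M,K\ge1$,*
$$G_{M,K}\le C\sqrt{\frac r{MK}},\qquad\min_{k\le K}\|p_{k,0}\|\le\frac CK.\tag{5}$$
*The limit $L_\infty$ of $L(f^{(K)})$ belongs to a fixed finite set, and on each run*
$$L(f^{(K)})-L_\infty\le Cr\quad\text{for all large }K.\tag{6}$$
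*The constants and the finite set depend only on $L,\mathcal F,\zeta,\gamma$, together with $\Lambda,\lambda$ in (ii) and the family in (iii).*

Thus (3) improves by the factor $\sqrt r$. In case (ii), $G_{M,K}=O(1/(MK))$ uniformly over $K\ge M^{1/\alpha}$. Case (iii) gives this rate for all $M$ and $K$, and applies to the two truncated losses when they are clipped at $\sigma=s$.

Wherever $L$ is differentiable, $p_{k,0}=P\nabla L(f^{(k-1)})$, so the second bound in (5) concerns the objective itself. Bound (6) concerns the last iterate. It uses neither strong convexity nor the assumed decay of surrogate errors in Theorem 7 of [18].

### 4.4. Explicit and sharp rates under an edge

**Theorem 2.** *Apply Algorithm 1 to a loss in Table 1, with $V=\mathbb R^n$. For every starting point, every $M$ and every $K\ge6n$,*
$$G_{M,K}\le\max\left\{\frac{144R}{\kappa}\cdot\frac{n\zeta}{\gamma^2MK},\;\;\frac b{4Rn}\,2^{-\kappa\gamma^2K/(198n)}\right\}.$$

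The next result places no restriction on the relative sizes of $M$ and $K$.

**Corollary 2.1.** *Fix a loss in Table 1, the data, $f^{(0)}$, $V$, $\zeta$ and $\gamma$. There is $C$ such that $G_{M,K}\le C(MK)^{-2/3}$ for all $M,K\ge1$. If $V=\mathbb R^n$, then for all $M,K\ge1$,*
$$G_{M,K}\le\frac{C\log(2M)}{MK}.$$

The leading term of Theorem 2 is optimal up to a factor depending only on $s$.

**Theorem 3.** *Consider the truncated logistic loss, with $n\ge6$, $\zeta\ge1/4$ and $\gamma\in(0,1)$. There is $N_0=N_0(n,\zeta,\gamma)$ with the following property. Whenever $K\ge n$ and $MK\ge N_0$, some starting point and some sequence of fits satisfying Condition 1 with $V=\mathbb R^n$ give*
$$G_{M,K}\ge\frac1{103}\cdot\frac{n\zeta}{\gamma^2MK}.$$
*Each fit can be taken to be an orthogonal projection of the residual vector.*

### 4.5. Convergence for the truncated hinge loss

Let $f_t$ be the estimate of Algorithm 2 just before its $t$-th fit, counting across outer loops.

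**Theorem 4.** *There is $\epsilon^*\in(0,1]$, depending only on the labels, $s$, $\mathcal F$ and $\gamma$, such that for every $M$ the sequence $f_t$ has a limit $f_\infty$ in each of the following cases.*

*(i) If $\epsilon_j=\epsilon\le\epsilon^*$ for all $j$, then $\|f_t-f_\infty\|=O(2^{-\epsilon^2t/5})$.*

*(ii) If $\epsilon_j=\{\log(j+3)\}^{-1/2}$, then $\|f_t-f_\infty\|=O(2^{-t/(6\log t)})$.*

*The limit minimizes over $\mathcal F$ a DC surrogate that equals $L$ at $f_\infty$. If no margin of $f_\infty$ equals $s$, it is a local minimizer of $L$ on $\mathcal F$.*

The implied constants may depend on the run. Choice (ii) needs no knowledge of $\epsilon^*$. As in polyhedral DC programming [14], the proof uses the fact that there are finitely many surrogates.

### 4.6. Examples

**Other robust losses.** The sigmoid loss $(1+e^u)^{-1}$ and the loss $4(1+e^u)^{-2}$ of [9] are tame and satisfy $|\phi''(u)|\le Ce^{-|u|}$. Taking a large multiple of the logistic loss as $\ell$ gives DC surrogates satisfying Condition 2. Theorem 1(ii) therefore applies.

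**A tail assumption is needed.** Let $n=1$ and let $H_k=L$ be smooth and convex, with $L(u)=u^{-q}$ for large $u$. Gradient descent gives $u_t\asymp t^{1/(q+2)}$, so the gradient is of order $t^{-(q+1)/(q+2)}$. The exponent tends to $1/2$ as $q\downarrow0$.

**The term $K^{-1-\alpha}$ is needed in (6).** Take the unclipped truncated logistic loss with two margins $(t,-at)$, where $0<a<1$. Start at $t_0>|s|/a$ and let $g=PU$. Put $w(u)=1/(1+e^u)$ and $z_k=w(at_k)$, where $t_k$ is the value after $k$ outer loops. Then $t_k\uparrow\infty$. The inner steps do not cross the minimizer of $H_k$, so
$$a(z_{k-1}-z_k)\le w(t_k)\le(2z_k)^{1/a}.$$
By the mean value theorem, $z_k^{1-1/a}$ has bounded increments. Hence
$$L(f^{(K)})-L_\infty=\ell(t_K)/2\ge z_K^{1/a}/4\ge cK^{-1/(1-a)},$$
with $c>0$ independent of $M$. Letting $a\downarrow0$ shows that no $\alpha>0$ works for all data sets.

## 5. Discussion

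For the robust losses analyzed in [18], MM boosting has convergence exponent $1$. For fixed $M$ this holds with or without an edge. The price is a dependence on the sample, which Theorem 3 shows to be unavoidable. The bound (3) does not involve $n$, and it remains the better one when $MK$ is below the order of $n^2\zeta/\gamma^2$. The constants in Theorem 1 are not explicit.

Several questions remain. Without an edge, the best exponent valid uniformly in $M$ and $K$ for the unclipped surrogates lies between $2/3$ and $1$, and we have not determined it. Theorem 4 concerns the smoothed algorithm, and does not establish convergence of the original hinge iteration. None of our results asserts global optimality or statistical consistency.

## Appendix A: Proofs

Throughout, $w(u)=1/(1+e^u)$.

**Proof of Proposition 1:** (i) The two truncated losses are constant on the left tail and analytic in $e^{-u}$ on the right tail. The difference logistic loss is analytic in $e^{-u}$ on the right tail, and on the left tail it can be written as $s+\log(1+e^u)-\log(1+e^{u+s})$. Thus $L$ is tame.

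Since $Q\ge\phi\ge0$, replacing each $Q$ by $\min(Q,nc)$ does not change $\min(H,c)$. As $u\to-\infty$, $Q(u;v)$ either tends to infinity or, in a clipped case, is eventually constant. As $u\to\infty$, it either tends to infinity or equals $\ell(u)$. So $\min(Q,nc)$ meets the criterion of Section 2.

(ii) This follows by differentiation. One may take $C=1$ for the logistic loss and $C=e^{2|\sigma|}$ for the clipped exponential loss.

(iii) Consider first the truncated losses. If $v<s$, take $t=0$. If $v\ge s$, then $Q(\cdot;v)=\ell$, and it suffices to show $\ell(v+R)\le\ell(v)/2$. This is clear for the exponential loss. The logistic loss is log-concave, so
$$\frac{\ell(v+R)}{\ell(v)}\le\frac{\ell(1)}{\ell(s)}\le\frac{\ell(1)}{\ell(0)}<\frac12.$$

For the difference logistic loss, $\phi(v)=\int_v^{v+s}w(u)\,du$ and $Q(v+s;v)=sw(v+s)$. Hence
$$\phi(v)-Q(v+s;v)=\{1-w(v+s)\}\int_v^{v+s}w(u)(1-e^{u-v-s})\,du.$$
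Both factors of the integrand decrease, so Chebyshev's integral inequality bounds the integral below by $2\kappa\phi(v)$. Also $w(v+s)\le\phi(v)/s$. The right side is therefore at least $2\kappa\phi(v)\{s-\phi(v)\}/s\ge\kappa\min\{\phi(v),s-\phi(v)\}$. ∎

**Proof of Proposition 2:** Define $\gamma>0$ by
$$2\gamma^2=\min_{p\in V,\ \|p\|=1}\ \max_j\,\langle p,S_jp\rangle.$$
The minimum is positive by compactness, since no nonzero element of $V$ lies in the kernel of every $S_j$. The quantity $\|U\|^2-\|U-S_jU\|^2$ lies between $\langle U,S_jU\rangle$ and $2\langle U,S_jU\rangle$. The selected fit thus satisfies
$$\langle U,g\rangle\ge\tfrac12\max_j\langle U,S_jU\rangle\ge\gamma^2\|PU\|^2.$$
It also satisfies $\langle U,g\rangle\ge\|g\|^2$. Take the geometric mean of these two bounds. ∎

**Proof of Lemma 1:** We use two groups of published facts.

(a) The structure $\mathbb R_{\rm an}^{\mathbb R}$ is o-minimal [11]. Consequently [17, Section 4], definable subsets of the line are finite unions of points and intervals, and definable functions of one variable are piecewise monotone and $C^1$. Definable families of nonempty sets have definable selections, and $C^1$ cell decomposition holds.

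(b) Let $z(\rho,\tau)>0$ be definable on $(0,\rho_1)\times(0,1)$. There is a finite set of real exponents such that, for each $\tau$ and some $r$ in that set, $z(\rho,\tau)/\rho^r$ has a finite positive limit as $\rho\downarrow0$ [11, Proposition 5.2]. In particular, a positive definable function of one variable is asymptotic at $0$ to a multiple of a power.

All definability statements below use the coordinates $z_i=e^{f_i}$ for $f$. In these coordinates $\mathcal F$ is given by monomial equations with real exponents. Also $e^{-\lambda|f_i|}=\min(z_i,1/z_i)^\lambda$, and the shift in (4) involves only the exponential function on $[-1,1]$. Thus $\mathcal G=\mathcal G(L)$ and $\|h\|_f$ are definable.

We also need a chain rule. Suppose a curve $f(\cdot)$ in $\mathcal F$ and the function $L(f(\cdot))$ are differentiable at $t$, and $(f(t),p)\in\mathcal G$. Applying (4) on both sides of $t$ gives
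$$\frac d{dt}L(f(t))=\langle p,f'(t)\rangle.\tag{7}$$

*Step 1: the set $\mathcal C$.* With $\inf\emptyset=\infty$, define
$$\psi(E)=\min\big\{1,\ \inf\{\|p\|:(f,p)\in\mathcal G,\ L(f)=E\}\big\}.$$
Suppose $\psi$ vanishes on an interval. For $E$ in that interval and $\eta\in(0,1)$, select definably $(f,p)(E,\eta)\in\mathcal G$ with $L(f)=E$ and $\|p\|\le\eta$. Cell decomposition gives a rectangle $[E_1,E_2]\times(0,\eta_0)$, with $E_1<E_2$, on which $z$ is $C^1$ and each $\partial z_i/\partial E$ has constant sign.

By (7), $1\le\eta\sum_i|\partial f_i/\partial E|$ on this rectangle. Integration gives
$$E_2-E_1\le\eta\sum_i|f_i(E_2,\eta)-f_i(E_1,\eta)|.$$
By (b), the right side is $O(\eta\log(1/\eta))$ as $\eta\downarrow0$, a contradiction. By (a), there is therefore a finite nonempty set $\mathcal C$ outside which $\psi$ is positive and continuous.

*Step 2: values near $\mathcal C$.* Put
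$$D(f,p,\tau)=\max\{\langle p,h\rangle:h\in V,\ \|h\|_\infty\le1,\ \|h\|_f^2\le\tau\}.$$
The constraint set is symmetric, so it suffices to prove $D(f,p,\rho^\beta)\ge c\rho$. Taking $h$ proportional to $p$ shows that
$$D(f,p,\tau)\ge\min(n^{-1/2},\tau^{1/2})\,\|p\|.\tag{8}$$

Fix $E_0\in\mathcal C$ and a sign. By (a), either no pair in $\mathcal G$ has $L(f)=E_0\pm\rho$ with $\rho>0$ small, or such pairs exist for every $\rho$ in an interval $(0,\rho_1)$. Only the second case needs attention. Take $\rho_1<1$ smaller than half of every gap in $\mathcal C$. For $\tau\in(0,1)$, let $\Psi(\rho,\tau)$ be the infimum of $D(f,p,\tau)$ over these pairs. It is positive by (8) and Step 1. Select definably such a pair $(f,p)(\rho,\tau)$ with $D\le2\Psi$.

By (b), $z_i(\rho,\tau)$ is asymptotic to a multiple of $\rho^{r_i(\tau)}$, where $|r_i(\tau)|\le B-1$ for a constant $B$ independent of $\tau$. Fix $\tau$. For small $\rho$, set $h=\rho\,\partial f/\partial\rho\in V$. By (7), $|\langle p,h\rangle|=\rho$.

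Each $h_i=\rho\,(\partial z_i/\partial\rho)/z_i$ is definable in $\rho$, so it has a limit in $[-\infty,\infty]$ as $\rho\downarrow0$. L'Hôpital's rule applied to $\log z_i/\log\rho$ identifies this limit as $r_i(\tau)$. If $r_i(\tau)=0$ then $h_i\to0$, and otherwise $|f_i|\to\infty$. In both cases $e^{-\lambda|f_i|}h_i^2\to0$. Hence $\pm h/B$ is feasible in the definition of $D$ for small $\rho$, and
$$\Psi(\rho,\tau)\ge\frac{\rho}{2B}\quad\text{for }0<\rho<\rho_0(\tau).\tag{9}$$

Let $\rho_0(\tau)$ be the largest number in $(0,\rho_1]$ for which (9) holds. It is a positive definable function. By (b), there is $N\ge2$ with $\rho_0(\tau)>\tau^N$ for all small $\tau$. Substituting $\tau=\rho^{1/N}$ in (9) gives the required bound for small $\rho$, with $\beta=1/N$. There are finitely many choices of $E_0$ and the sign, and $D$ increases with $\tau$. We may thus use the smallest $\beta$ and the largest $B$ for all of them.

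*Step 3: the remaining values.* If $\rho=0$, take $h=0$. If $\rho$ is bounded away from zero, then $L(f)$ lies in a compact set disjoint from $\mathcal C$, where $\psi$ has a positive minimum. Since $\rho$ is also bounded above, (8) gives the bound after decreasing $c$. Finally, $\|h\|\le\|h\|_\infty\le1$ implies $\|p\|\ge c\rho$. ∎

**Proof of Lemma 2:** We may assume $\delta_k\le\Gamma/2$. By (2) and the Cauchy–Schwarz inequality, every inner iterate lies within $(M\Gamma/\zeta)^{1/2}$ of $f^{(k-1)}$. Convexity gives, for each $m<M$,
$$\Gamma/2\le H_k(f_m^{(k)})-H_k(f^{(k-1)}+h)\le\|p_{k,m}\|\big\{R+(M\Gamma/\zeta)^{1/2}\big\}.$$
Using (2) again,
$$\delta_k\ge\frac{\gamma^2M}{2\zeta}\cdot\frac{\Gamma^2}{16\max\{R^2,M\Gamma/\zeta\}}.\qquad∎$$

**Proof of Lemma 3:** For $x>0$, the numbers whose distance from $\mathcal C$ lies in $[x,2x)$ are covered by $2|\mathcal C|$ intervals of length $x$. Since $E_k$ is nonincreasing, the number of indices with $\rho_k\in[x,2x)$ is at most
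$$2|\mathcal C|\Big\{1+\frac1{aMx}+\frac{x^{\beta-1}}a\Big\}.$$
The $\rho_k$ are bounded, so for the relevant $x$ the term $1$ is at most a constant times $x^{\beta-1}$. Summing over $x=2^j\theta$, $j\ge0$, gives
$$\#\{k:\rho_k\ge\theta\}\le C_1\Big(\frac1{M\theta}+\theta^{\beta-1}\Big)\quad\text{for all }\theta>0.\tag{10}$$
Take $\theta=C_2r$, where the constant $C_2$ is large enough that the right side is at most $K/2$.

(i) At least $K/2$ indices $k\le K$ have $\rho_k<\theta$. For each $E\in\mathcal C$, discard the last such index with $|E_k-E|<\theta$. At least $K/2-|\mathcal C|$ indices remain, and their decrements $E_k-E_{k+1}$ sum to at most $2\theta|\mathcal C|$. This proves (i) for $K\ge4|\mathcal C|$. Smaller $K$ are covered by increasing $C$.

(ii) By (10), $\rho_k\to0$. Thus $E_\infty\in\mathcal C$, and $\rho_k=E_k-E_\infty$ is nonincreasing from some index $k_0$ on. If $K\ge2k_0$ and $\rho_{K+1}\ge\theta$, then more than $K/2$ indices have $\rho_k\ge\theta$. This contradicts the choice of $\theta$. ∎

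**Proof of Theorem 1:** Take $\mathcal C,c,\beta$ from Lemma 1. Put $E_k=L(f^{(k-1)})$ and $\rho_k=\operatorname{dist}(E_k,\mathcal C)$. By (2),
$$\max\Big\{MG_{M,K}^2,\ \min_{k\le K}\|p_{k,0}\|^2\Big\}\le\frac{2\zeta}{\gamma^2}\min_{k\le K}\delta_k.\tag{11}$$

(i) Lemma 1 and (2) give $\delta_k\ge\gamma^2c^2\rho_k^2/(2\zeta)$. Apply Lemma 3 with $0$ in place of $\beta$, and use (11). This also proves the second bound of (5) in all three cases.

(ii) Suppose $\rho_k>0$, and let $h$ be given by Lemma 1 for the pair $(f^{(k-1)},p_{k,0})$. Put $t=c_1\rho_k^{1-\beta}$. Here $c_1\le c/\Lambda$ is a positive constant, small enough that $t\le1$ over the bounded range of $\rho_k$. Condition 2 gives
$$H_k(f^{(k-1)}+th)\le E_k-ct\rho_k+\tfrac\Lambda2t^2\rho_k^\beta\le E_k-\tfrac c2t\rho_k.$$
Lemma 2 with $R=t$ and $\Gamma=ct\rho_k/2$ yields $\delta_k\ge a\min\{M\rho_k^2,\rho_k^{2-\beta}\}$ for a constant $a>0$. This is trivially true if $\rho_k=0$. Lemma 3 and (11) give the result with $\alpha=\beta/(1-\beta)$.

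(iii) Apply Lemma 1 to $\tilde H=\min(H,\sup L)$ for each member $H$ of the family, and let $\mathcal C'$ be the union of the resulting sets. Number the boosting steps consecutively. At step $t$, let $f_t$ be the current iterate, and let $E'_t$ and $p_t$ be the value and projected gradient there of the current surrogate $H$. By (2),
$$\inf L\le E'_{t+1}\le E'_t-\frac{\gamma^2}{2\zeta}\|p_t\|^2,\qquad E'_1\le\sup L.$$
Hence $\tilde H\le H$ with equality at $f_t$, so $(f_t,p_t)\in\mathcal G(\tilde H)$. Therefore $\|p_t\|\ge c'\operatorname{dist}(E'_t,\mathcal C')$ for a constant $c'>0$. Apply Lemma 3 with $(1,MK,0)$ in place of $(M,K,\beta)$. Part (i) gives $G_{M,K}\le C/(MK)$. Part (ii) gives (6), since $E'_{MK+1}=L(f^{(K)})$. ∎

**Proof of Theorem 2:** Let $\rho_k$ be the distance from $L(f^{(k-1)})$ to $\{0,b/n,2b/n,\dots,b\}$. If $v_i$ are the margins of $f^{(k-1)}$, rounding each $\phi(v_i)$ to $0$ or $b$ shows that
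$$\rho_k\le\frac1n\sum_i\min\{\phi(v_i),b-\phi(v_i)\}.$$
Proposition 1(iii) thus supplies $h$ with $\|h\|\le R$ and $H_k(f^{(k-1)}+h)\le L(f^{(k-1)})-\kappa\rho_k$. Write $G=G_{M,K}$ and assume $G>0$. By (2) and Lemma 2, every $k\le K$ satisfies
$$\delta_k\ge\frac{\gamma^2MG^2}{2\zeta},\qquad\delta_k\ge\frac{\gamma^2}{32}\min\Big\{\kappa\rho_k,\frac{M\kappa^2\rho_k^2}{\zeta R^2}\Big\}.$$

Put $\theta=4RG/\kappa$, and let $J$ be the number of integers $j\ge0$ with $2^j\theta\le b/(2n)$. Divide $[0,b]$ into $2n$ equal intervals, and consider the indices $k\le K$ for which $L(f^{(k-1)})$ lies in a given one. By the first inequality, at most $1+8\zeta R/(\kappa\gamma^2MG)$ of them have $\rho_k<\theta$. By the second, the number with $2^j\theta\le\rho_k<2^{j+1}\theta$ is at most
$$1+\frac{32}{\kappa\gamma^2}+2^{-j}\frac{8\zeta R}{\kappa\gamma^2MG}.$$
Summing over $j<J$ and over the $2n$ intervals gives
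$$K\le2n+\frac{48n\zeta R}{\kappa\gamma^2MG}+\frac{66nJ}{\kappa\gamma^2}.$$

Since $2n\le K/3$, one of the last two terms is at least $K/3$. If it is the first, then $G\le144n\zeta R/(\kappa\gamma^2MK)$. Otherwise $J\ge\kappa\gamma^2K/(198n)>0$, and $2^{J-1}\theta\le b/(2n)$ gives $G\le2^{-J}b/(4Rn)$. ∎

**Proof of Corollary 2.1:** The proof of (5) uses only the first $K$ outer loops. By Proposition 1(i), case (iii) therefore applies with $K=1$ and the family $\{H_1\}$. This gives $G_{M,K}\le G_{M,1}\le C/M$. Case (i) gives $G_{M,K}\le C/(K\sqrt M)$. The geometric mean of these bounds with weights $1/3$ and $2/3$ is $C(MK)^{-2/3}$.

Now let $V=\mathbb R^n$. Choose $C_0$ so that $K\ge C_0\log(2M)$ implies both $K\ge6n$ and $2^{-\kappa\gamma^2K/(198n)}\le1/(MK)$. For such $K$ use Theorem 2. For smaller $K$ use $C/M\le CC_0\log(2M)/(MK)$. ∎

**Proof of Theorem 3:** Changing signs of coordinates, we may assume $y_i=1$ for all $i$. A coordinate whose margin is at least $s$ throughout the current outer loop has residual $U_i=w(u_i)$. A coordinate below $s$ that has never moved has residual $0$.

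Split the coordinates into a group $A$ of size $a=\lceil n/3\rceil$, two spare coordinates, and reserve coordinates $1,\dots,J$. Here $J=n-2-a\ge n/4$. Put $\nu=\gamma^2/\zeta$ and $\xi=\gamma\sqrt{1-\gamma^2}/\zeta$.

*Admissible steps.* Suppose $q$ vanishes on the spare coordinates and satisfies
$$\langle U,q\rangle=0,\qquad\|q\|\le\xi\|U\|.\tag{12}$$
Since there are two spare coordinates, some $q'$ supported on them has $\langle U,q'\rangle=0$ and $\|q+q'\|=\xi\|U\|$. Then $g=\zeta(\nu U+q+q')$ satisfies $\langle U,g\rangle=\|g\|^2=\gamma^2\|U\|^2$. It is thus the projection of $U$ on a line, and it satisfies Condition 1. Outside the spare coordinates, the resulting step is $\nu U+q$.

*Construction.* Choose $T_0$ with
$$\frac\xi{\sqrt n}\sum_{l=0}^{T_0-1}\frac1{2+le^8}\ge1.$$
Let $T=M\lceil K/J\rceil$, and define $B$ by $\nu Tw(B)=1$. If $N_0$ is large enough, then $B$ exists, $B\ge0$, $T>T_0$ and $aw(B)\le1/(2+T_0e^8)$.

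Start the coordinates of $A$ at a common margin $u_A=B$, and the spare coordinates at $0$. Start reserve coordinate $1$ at $s$ and the other reserves at $s-\eta$, where $\eta=\xi w(B+2)$. Run $J$ cycles of $T$ steps. Each cycle consists of whole outer loops, and together they cover the first $K$ loops. In the first $T_0$ steps of cycle $j$, use
$$q=-t\,\mathbf 1_A+t\,\frac{aw(u_A)}{w(u_j)}\,\mathbf 1_{\{j\}},\qquad t=\min\Big\{\frac{\xi w(u_j)}{\sqrt n},\ u_A-B\Big\}.$$
In the last step of cycle $j<J$, use $q=\eta\mathbf 1_{\{j+1\}}$, which moves the next reserve to $s$. In all other steps use $q=0$. By construction, $u_A\ge B$ throughout.

*The first $T_0$ steps.* We show by induction that $w(u_j)\ge1/(2+le^8)$ after $l\le T_0$ steps of cycle $j$. This holds for $l=0$ because $s\le0$. When it holds, $aw(u_A)\le w(u_j)$. Hence $\|q\|\le t\le\xi\|U\|$, and $\langle U,q\rangle=0$ by construction, so (12) is satisfied. Moreover, $u_j$ increases by at most $(\nu+\xi)w(u_j)\le8w(u_j)$. So $1/w(u_j)$ increases by at most
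$$e^{u_j}(e^{8w(u_j)}-1)\le e^{u_j}w(u_j)e^8\le e^8,$$
which completes the induction.

*The margin of $A$.* The terms $\nu U$ raise $u_A$ by at most $\nu Tw(B)=1$ in one cycle. Suppose $u_A\le B+1$ at the start of a cycle. Then $u_A\le B+2$ throughout it. If $t=u_A-B$ at some step, the cycle ends with $u_A\le B+1$. Otherwise the values of $t$ sum to at least $1$, and the same conclusion holds. Thus $u_A\le B+2$ always. In particular $\eta/\sqrt n\le\xi\|U\|$. Since $U_{j+1}=0$ during cycle $j$, its last step also satisfies (12).

Finally, $K\ge n$ gives $T\le2MK/J\le8MK/n$. At every step,
$$\|U\|\ge\sqrt{\frac an}\,w(B+2)\ge\frac{e^{-2}}{\sqrt3\,\nu T}\ge\frac{n\zeta}{103\,\gamma^2MK}.\qquad∎$$

**Proof of Theorem 4:** There are at most $2^n$ surrogates (1). Each is nonnegative, convex and piecewise linear, so it attains its minimum $H^*$ on $\mathcal F$. Hoffman's theorem [7] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. Hence there is $A>0$ such that, for every surrogate and every $f\in\mathcal F$,
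$$\operatorname{dist}\big(f,\operatorname{argmin}_{\mathcal F}H\big)\le A\{H(f)-H^*\}.$$
Set $\epsilon^*=\min\{1,\gamma/(2A)\}$.

Let $H^\mu$ be obtained from $H$ by replacing the hinge with
$$\ell^\mu(u)=\int_u^\infty\min\big\{1,\big(1+(1-x)/\mu\big)_+\big\}\,dx.$$
Then $H^\mu$ is convex, $1/\mu$-strongly smooth and nondecreasing in $\mu$, and $H\le H^\mu\le H+\mu/2$. The residual vector in Algorithm 2 is $-\nabla H^\mu$.

Let $E_t=H^\mu(f_t)$, with the surrogate and the width $\mu=\mu_t$ in use at step $t$. Neither halving $\mu$ nor linearizing $\ell_s$ again at the current point increases the smoothed surrogate value there. Thus
$$0\le E_{t+1}\le E_t-\mu_ta_t^2/2,\tag{13}$$
and $E_t$ has a limit $E_\infty$. Call the steps with $\mu=2^{-j}$ *stage $j$*. By (13), each stage is finite.

For large $j$ we have $\epsilon_j\le\epsilon^*$ in both cases of the theorem. At the last step $t$ of such a stage, Condition 1 gives $\|PU\|\le a_t/\gamma\le1/(2A)$. Let $f^\circ$ be the minimizer of the current $H$ on $\mathcal F$ nearest to $f_t$. By convexity,
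$$H^*+\mu/2\ge H^\mu(f^\circ)\ge E_t-\|PU\|\,\|f_t-f^\circ\|\ge E_t-\tfrac12(E_t-H^*).$$
Therefore
$$0\le H(f_t)-H^*\le E_t-H^*\le2^{-j}.\tag{14}$$
There are finitely many values $H^*$, so $H^*=E_\infty$ in (14) for all large $j$.

By (13) and (14), $\sum a_t^2\le4$ over stage $j+1$. All but the last step of a stage have $a_t$ above the tolerance. Hence, for large $j$, stage $j$ has at most $5/\epsilon_j^2$ steps. By the Cauchy–Schwarz inequality, its path length is at most $\sqrt{20}\,2^{-j}/\epsilon_j$. These lengths are summable. So $f_t$ converges, and $\|f_t-f_\infty\|=O(2^{-j}/\epsilon_j)$ when step $t$ is in stage $j$.

In case (i), the bound on stage lengths gives $j\ge\epsilon^2t/5-O(1)$. In case (ii) it gives $t\ge j\ge t/\{5\log(t+3)\}-O(1)$. Both rates follow.

Some surrogate $H$ occurs in (14) for infinitely many $j$, and continuity gives $H(f_\infty)=H^*$. The corresponding majorization points also tend to $f_\infty$, so $H(f_\infty)=L(f_\infty)$. If no limiting margin equals $s$, their indicators $I(v_i<s)$ eventually agree with those of $f_\infty$. Then $H=L$ near $f_\infty$, and $f_\infty$ is a local minimizer of $L$ on $\mathcal F$. ∎
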